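# Exact Worst-Case Critical Batch Size and Sharp Stationarity Rates for Training Generative Adversarial Networks with Two Time-Scale Update Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Earlier work on training generative adversarial networks (GANs) with a two time-scale update rule (TTUR) obtained a critical batch size by minimizing an upper bound on a variational inequality residual. With momentum, that bound does not vanish with the learning rate, and it has no matching lower bound. This paper computes the worst-case long-run residual exactly, under the same assumptions and for every learning rate, momentum parameter, and batch size. We deduce the worst-case number of steps, including its leading constant, and the batch size that minimizes the resulting stochastic first-order oracle (SFO) complexity. We then turn to gradient norms. A counterexample shows that the previously claimed bound fails for the slower player. For the faster player, we determine the order of the averaged squared gradient norm without any convexity, Polyak–Łojasiewicz, or Minty condition. Making this quantity and both residuals at most $\epsilon^2$ takes, with the best constant learning rates, a number of steps of exact order $\epsilon^{-4}(1+\sigma^2/(b\epsilon^2))$, where $b$ is the batch size and $\sigma^2$ is the gradient variance.

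## 1. Introduction

### 1.1 Background

Training a GAN (Goodfellow et al., 2014) is a game between a generator, which minimizes $L_G(\theta,w)$ over $\theta\in\mathbb R^\Theta$, and a discriminator, which minimizes $L_D(\theta,w)$ over $w\in\mathbb R^W$. TTUR (Heusel et al., 2017) gives each player its own learning rate. It is usually combined with an adaptive method such as Adam (Kingma & Ba, 2015).

In supervised learning, larger batches reduce the number of training steps only up to a critical batch size (Shallue et al., 2019). Iiduka (2022) described this size as a minimizer of the SFO complexity, which is the number of steps times the batch size. Sato and Iiduka (2023) extended that approach to TTUR with constant learning rates. Their performance measure for the generator is the residual

$$
R_N(\theta):=\frac1N\sum_{n=1}^N\mathbb E\big[\langle\theta_n-\theta,\nabla_\theta L_G(\theta_n,w_n)\rangle\big].
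$$

In the notation of Table 1, where $\beta$ is the momentum parameter and $\eta$ is the effective learning rate, their Theorem 3.1(ii) reads

$$
R_N(\theta)\le\frac{\Theta r^2H}{2\alpha(1-\beta)N}+\frac{\eta\,(M^2+\sigma^2/b)}{2(1-\beta)(1-\gamma)^2}+\frac{\beta}{1-\beta}\,r\sqrt{\Theta\Big(M^2+\frac{\sigma^2}b\Big)}.\tag{1}
$$

They derived the number of steps and the critical batch size from (1).

### 1.2 Motivation

The last term of (1) does not depend on the learning rate. For $\beta\ge1/2$, it is at least the bound $r\sqrt\Theta M$ given by the Cauchy–Schwarz inequality. Alacaoglu et al. (2020) showed that summation by parts removes such terms from regret bounds. However, the minimizer of an improved upper bound still need not minimize the true complexity. Our first aim is therefore to find the exact worst case.

A small residual also need not mean a small gradient. Such residuals describe first-order coarse correlated equilibria (Cai et al., 2024; Ahunbay, 2024), and gradient methods can cycle in games (Hsieh et al., 2021). Gradient-norm guarantees have been obtained under concavity in one variable (Lin et al., 2020) and under a one-sided Minty condition (Dou & Li, 2021). Ha (2026) proved tight bounds for two time-scale stochastic gradient descent ascent under a Polyak–Łojasiewicz condition. Our second aim is to find what separating the time scales achieves when no such structure is available.

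### 1.3 Contribution

#### 1.3.1 Exact residual of TTUR with constant learning rates

Under the assumptions behind (1), we show that the worst-case long-run residual equals

$$
F(b):=\frac{\eta}{2(1-\beta^2)}\left(\beta M+\sqrt{M^2+(1-\beta^2)\frac{\sigma^2}{b}}\right)^2\tag{2}
$$

(Theorem 3.1). This value vanishes with the learning rate and involves neither the dimension $\Theta$ nor the radius $r$. The upper bound starts from the summation by parts of Alacaoglu et al. (2020, Lemma 1). The new ingredients are an optimal second-moment bound on the momentum and games that approach it arbitrarily closely.

#### 1.3.2 True number of steps and true critical batch size

The worst-case number of steps needed for $R_N\le\epsilon^2$ is asymptotic to $\Theta r^2H/\{2\alpha(\epsilon^2-F(b))\}$ for large $r$ (Theorem 3.2). The corresponding critical batch size is the root of an explicit equation, and we bracket it within a factor $1+\beta$ (Theorem 3.3).

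#### 1.3.3 Sharp gradient-norm rate for the faster player

Sato and Iiduka (2023, Theorem 3.1(i)) also state that each player has a small gradient at some accumulation point. This is false in general (Proposition 3.4). We prove a replacement for the faster player, taken to be the discriminator (Theorem 3.5). One form of it covers Adam without a monotonicity assumption on the preconditioner. For smooth games and monotone preconditioners, the worst-case averaged squared gradient norm has order

$$
\min\left\{1,\ \frac1{\alpha^DN}+\frac{\alpha^D\sigma^2}{b}+\frac{\alpha^G}{\alpha^D}\right\}.\tag{3}
$$

This yields the complexity stated in the abstract (Theorem 3.6).

A split into optimization, noise, and drift terms is known for strongly convex tracking problems (Cutler et al., 2021). Our upper bound uses the momentum decomposition of Liu et al. (2020) and the treatment of general preconditioners by Guo et al. (2021). The lower bound on the last term of (3) uses a game modeled on the relaxation oscillator of van der Pol (1926).

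## 2. Mathematical Preliminaries

### 2.1 Assumptions

Each player has its own copy of the symbols in Table 1. We add a superscript $G$ or $D$ when the distinction matters. For a positive semidefinite matrix $\mathsf P$, we write $\|x\|_{\mathsf P}^2:=\langle x,\mathsf Px\rangle$.

**Table 1.** Notation, written for the generator.

| Notation | Description |
|---|---|
| $g_n$ | Full gradient $\nabla_\theta L_G(\theta_n,w_n)$ |
| $g_n+\xi_n$ | Mean of $b$ independently sampled gradients at step $n$ |
| $\mathcal F_n$ | $\sigma$-field generated by both players' samples before step $n$ |
| $\alpha$, $\beta$, $\gamma$ | Learning rate, momentum parameter, bias-correction parameter |
| $\mathsf H_n=\mathrm{diag}(h_{n,i})$ | Preconditioner, with bounds $h\le H$ in (A0) and (A2) |
| $\sigma$, $M$, $r$ | Bounds on noise, gradient, and iterates in (S2), (C2), and (C3) |
| $\eta$, $\bar\eta$ | $\eta:=\alpha/h$ and $\bar\eta:=\eta/(1-\gamma)$ |
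| $v$, $\kappa$ | $v:=\sigma^2/b$ and $\kappa:=\beta/(1-\beta)$ |
| $s$ | $s:=\big(\beta M+\sqrt{M^2+(1-\beta^2)v}\big)/(1+\beta)$ |

With this notation, $F(b)=(\frac12+\kappa)\eta s^2$.

**Assumption 2.1.**

- (S1) Each sample loss is continuously differentiable in the variable of its own player.
- (S2) $\mathbb E[\xi_n\mid\mathcal F_n]=0$ and $\mathbb E[\|\xi_n\|^2\mid\mathcal F_n]\le\sigma^2/b$.

### 2.2 Adaptive method

We study the method of Sato and Iiduka (2023).

**Algorithm 1.** Fix $(\theta_0,w_0)$. For each player, fix $\alpha>0$ and $\beta,\gamma\in[0,1)$, and set $m_{-1}=0$. At step $n=0,1,\dots$, each player chooses an $\mathcal F_{n+1}$-measurable positive diagonal matrix $\mathsf H_n$ and computes

$$
m_n=\beta m_{n-1}+(1-\beta)(g_n+\xi_n),\qquad \mathsf P_n=\frac{\alpha}{1-\gamma^{n+1}}\mathsf H_n^{-1}.
$$

The updates are $\theta_{n+1}=\theta_n-\mathsf P_n^Gm_n^G$ and $w_{n+1}=w_n-\mathsf P_n^Dm_n^D$.

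**Assumption 2.2.** For all $n$ and $i$:

- (A0) $h_{n,i}\ge h$ for a constant $h>0$.
- (A1) $h_{n+1,i}\ge h_{n,i}$.
- (A2) $\mathbb E[h_{n,i}]\le H$.

The constant $h$ is the quantity $h_{0,*}$ of Sato and Iiduka (2023). Condition (A1) holds for momentum SGD and AMSGrad (Reddi et al., 2018). Adam, RMSProp, and AdaBelief satisfy (A0) when a positive constant is added to the denominator, but they need not satisfy (A1).

## 3. Main Results

### 3.1 Exact convergence analysis of Algorithm 1

The remaining conditions are also those of Sato and Iiduka (2023), with $r^2$ in place of their $\mathrm{Dist}(\theta)$.

**Assumption 3.1.**

- (C1) The learning rates are constant, as in Algorithm 1.
- (C2) $\mathbb E[\|g_n\|^2]\le M^2$ for all $n$, where $M>0$.
- (C3) For the comparison point $\theta$, we have $|\theta_{n,i}-\theta_i|\le r$ almost surely for all $n$ and $i$.

Sections 3.1–3.3 are stated for the generator. Exchanging the players gives the same results for the discriminator.

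Like (1), our bound involves only the generator's constants. We therefore define $\mathcal R(N,b)$ as the supremum of $R_N(\theta)$ over all games, initial points, preconditioners, and discriminator hyperparameters that satisfy Assumptions 2.1, 2.2, and 3.1 with the generator's constants fixed. The lower bounds in Sections 3.1–3.3 assume $\sigma>0$ and $W\ge2$. Put

$$
A:=\frac{\Theta r^2H}{2\alpha},\qquad A':=2\kappa r\sqrt\Theta\,s+\frac{\gamma^2}{(1-\gamma)^2}F(b).
$$

Our first theorem is proved in Appendices A.2–A.4.

**Theorem 3.1.**

(i) *Under Assumptions 2.1, 2.2, and 3.1, for all $N\ge1$,*

$$
R_N(\theta)\le F(b)+\frac{A+A'}N.
$$

*In particular, $\liminf_{n\to\infty}\mathbb E[\langle\theta_n-\theta,g_n\rangle]\le F(b)$.*

(ii) *For every $F_0<F(b)$, there is a game with $\mathsf H_n\equiv hI$ and uniformly bounded iterates that satisfies (S1), (S2), and (C2), and in which*

$$
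\lim_{n\to\infty}\mathbb E[\langle\theta_n-\theta,g_n\rangle]>F_0\quad\text{for all }\theta\in\mathbb R^\Theta.
$$

(iii) *For every $F_0\in[0,F(b))$, there is $c>0$, independent of $r$ and $N$, such that*

$$
\mathcal R(N,b)\ge F_0+\frac{A-cr}{N}\quad\text{whenever }r\ge c\text{ and }N\ge cr.
$$

*For $F_0=0$, the constant $c$ is also independent of $b$.*

Since $A$ has order $r^2$ and $A'=O(r)$, neither $F(b)$ nor the coefficient in $A$ can be lowered. For comparison with (1), Appendix A.6 shows that

$$
C+\frac{\eta\sigma^2}{2b}\le F(b)\le C+\frac{(1+\beta)\eta\sigma^2}{2b},\qquad C:=\frac{(1+\beta)\eta M^2}{2(1-\beta)}.\tag{4}
$$

With Adam's bias correction $\gamma=\beta$, the noise coefficient in (1) grows like $(1-\beta)^{-3}$. By (4), momentum changes the true coefficient by a factor less than two.

### 3.2 Relationship between batch size and the worst-case number of steps

For $\epsilon>0$, let $\mathcal N(b)$ be the least $N_0\ge1$ such that $\mathcal R(N,b)\le\epsilon^2$ for all $N\ge N_0$. Set $\mathcal N(b)=\infty$ if there is none. The next theorem identifies this number (see Appendix A.5).

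**Theorem 3.2.** *If $F(b)<\epsilon^2$, then*

$$
\mathcal N(b)\le\left\lceil\frac{A+A'}{\epsilon^2-F(b)}\right\rceil
\qquad\text{and}\qquad
\lim_{r\to\infty}\frac{\mathcal N(b)}A=\frac1{\epsilon^2-F(b)}.
$$

*The limit is a decreasing convex function of $b$. If $F(b)\ge\epsilon^2$, then $\mathcal N(b)/A\to\infty$.*

The limit $r\to\infty$ describes the regime in which a single step is small compared with the region available to the iterates.

### 3.3 Existence and location of the critical batch size

We can now minimize the SFO complexity $b\,\mathcal N(b)$ itself (see Appendix A.6).

**Theorem 3.3.** *Suppose that $\epsilon^2>C$. There is a unique real $b^\star>0$ satisfying*

$$
F(b^\star)+\frac{\eta\sigma^2}{2b^\star}\left(1+\frac{\beta M}{\sqrt{M^2+(1-\beta^2)\sigma^2/b^\star}}\right)=\epsilon^2.\tag{5}
$$

*For all sufficiently large $r$, every positive integer that minimizes $b\,\mathcal N(b)$ equals $\lfloor b^\star\rfloor$ or $\lceil b^\star\rceil$. Moreover,*

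$$
\frac{\eta\sigma^2}{\epsilon^2-C}\le b^\star\le(1+\beta)\frac{\eta\sigma^2}{\epsilon^2-C}.\tag{6}
$$

For every $\epsilon$ and $\beta$, the hypothesis $\epsilon^2>C$ holds once the learning rate is small enough.

### 3.4 Gradient norms under two time scales

The second half of Theorem 3.1(i) of Sato and Iiduka (2023) asserts that the last two terms of (1) bound $\mathbb E[\|\nabla_\theta L_G\|^2]$ at some accumulation point. Its proof selects a subsequence that depends on the comparison point and then changes that point. The conclusion can fail (see Appendix A.7).

**Proposition 3.4.** *Let $\Theta=W=2$, $0<\alpha^G<2$, and $\alpha^D\ge\alpha^G$. Let both players have $\beta=\gamma=\sigma=0$ and $\mathsf H_n\equiv I$. There is a quadratic game satisfying Assumptions 2.1, 2.2, and 3.1 with $M^G=1$ in which $\|\nabla_\theta L_G\|=1$ at every iterate and every accumulation point. Its discriminator loss is strongly convex in $w$.*

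The asserted bound would be $\alpha^G/2<1$. Hence no separation of time scales guarantees stationarity of the slower player. For the faster player, we consider

$$
S_N:=\frac1N\sum_{n=0}^{N-1}\mathbb E\big[\|g_n^D\|^2\big].
$$

**Assumption 3.2.** The iterates lie in a product $X\times Y$ of convex sets. There are $K,L>0$ and $\Delta,\tau\ge0$ such that, on $X\times Y$:

- (L1) $\|\nabla_wL_D\|\le K$, $L_D$ is $K$-Lipschitz in $\theta$, and $L_D\ge L_D(\theta_0,w_0)-\Delta$.
- (L2) $\|\nabla_wL_D(x)-\nabla_wL_D(x')\|^2\le L^2\|x-x'\|^2+\tau^2$.

The slack $\tau$ allows gradients that are only continuous. The following theorem is proved in Appendix A.8.

**Theorem 3.5.**

(i) *Suppose that both players satisfy Assumption 2.1 and (A0), that the generator satisfies (C2), and that Assumption 3.2 holds. Let $L\bar\eta^D\le(1-\beta^D)/8$, and put $\nu:=\bar\eta^Gs^G$ and $L':=(1-\beta^D)L$. Then*

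$$
\frac1N\sum_{n=0}^{N-1}\mathbb E\Big[\|g_n^D\|^2_{(\mathsf H_n^D)^{-1}}\Big]
\le\frac4{\alpha^D}\left(\frac{\Delta+WK^2/L'}N+K\nu+\frac{L^2\nu^2+2\tau^2}{L'}\right)+\frac{\omega\,(\sigma^D)^2}{(1-\gamma^D)h^D\,b}\tag{7}
$$

*with $\omega=6(1-\beta^D)$. If the discriminator satisfies (A1), then (7) holds with $\omega=10L\bar\eta^D$.*

(ii) *Let $U$ be the right-hand side of (7). If $h_{n,j}^D\le H^D$ almost surely, then $S_N\le H^DU$. Under (A2) alone, $S_N\le K\sqrt{WH^DU}$.*

(iii) *Suppose that $L_D$ is continuously differentiable in $(\theta,w)$ and that both players satisfy Assumptions 2.1, 2.2, and 3.1 with constants independent of the learning rates. Then, with $b$ and all other parameters fixed,*

$$
\limsup_{N\to\infty}S_N\to0\qquad\text{as }\alpha^D\to0\text{ and }\alpha^G/\alpha^D\to0.
$$

The first form of (7) does not use (A1). It therefore applies to unmodified Adam, RMSProp, and AdaBelief with any second-moment parameter.

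To state the matching lower bound, fix the dimensions and both players' $\beta$ and $\gamma$. The constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on these. For $\sigma\in[0,1]$, let $\mathcal G$ consist of all games, initial points, and preconditioners for which Assumptions 2.1, 2.2, 3.1, and 3.2 hold with the following constants for both players:

- noise level $\sigma$, $\tau=0$, and $1\le h_{n,i}\le10^3$ almost surely;
- $M=r=K=L=\Delta=10^3$, with the origin as comparison point.

The last theorem is proved in Appendix A.9.

**Theorem 3.6.** *There are $\alpha_0,\epsilon_0>0$ with the following properties.*

(i) *For all $\alpha^G,\alpha^D\in(0,\alpha_0]$ and all $N,b\ge1$,*

$$
\sup_{\mathcal G}S_N\asymp\min\left\{1,\ \frac1{\alpha^DN}+\frac{\alpha^D\sigma^2}b+\frac{\alpha^G}{\alpha^D}\right\}.
$$

(ii) *For $\epsilon\in(0,\epsilon_0]$, let $N^\star(b)$ be the least $N$ for which some $\alpha^G,\alpha^D\in(0,\alpha_0]$ guarantee $\max\{R_N^G(0),R_N^D(0),S_N\}\le\epsilon^2$ throughout $\mathcal G$. Then*

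$$
N^\star(b)\asymp\frac1{\epsilon^4}\left(1+\frac{\sigma^2}{b\epsilon^2}\right).
$$

With tuned learning rates, the number of steps is thus inversely proportional to $b$, up to constants, until $b$ has order $\sigma^2/\epsilon^2$. Beyond that size, the SFO complexity grows linearly in $b$. Part (i) also shows that two time scales are necessary: $S_N\le\epsilon^2$ on $\mathcal G$ forces $\alpha^G/\alpha^D\lesssim\epsilon^2$.

## 4. Numerical Illustration

Table 2 evaluates the formulas for $\eta=10^{-3}$, $M=1$, $\sigma^2=10^3$, $r\sqrt\Theta=10$, $\gamma=\beta$, and $\epsilon^2=0.05$. It does not report training experiments.

**Table 2.** Long-run residuals as $b\to\infty$, and critical batch sizes.

| $\beta$ | Limit of (1) | Limit $C$ of $F(b)$ | Interval (6) | Root $b^\star$ of (5) |
|---|---|---|---|---|
| 0 | 0.0005 | 0.0005 | $\approx20.2$ | $\approx20$ |
| 0.5 | 10.004 | 0.0015 | $[20.6,\,31.0]$ | $\approx23$ |
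| 0.9 | 90.5 | 0.0095 | $[24.6,\,47.0]$ | $\approx35$ |

In the last two rows, (1) cannot certify the target accuracy at any batch size.

## 5. Conclusion

We determined the worst-case long-run residual of TTUR with constant learning rates, the leading term of the number of steps, and the batch size minimizing the SFO complexity. We also showed that time-scale separation controls the gradient of the faster player, found the sharp rate, and showed that no such guarantee holds for the slower player.

The lower bounds concern Algorithm 1 in the worst case, so particular GANs may behave better. The exact constants treat one player at a time against an unrestricted opponent, and the residual bounds retain assumptions (A1) and (C3).

## A. Appendix

For a random variable or vector $x$, we write $\|x\|_{L^2}:=(\mathbb E\|x\|^2)^{1/2}$. The first coordinate vector is $\mathbf e_1$, and the all-ones vector is $\mathbf 1$.

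### A.1 Lemmas

**Lemma A.1.** *Under (S2) and (C2), $\|m_n\|_{L^2}\le s$ for all $n$.*

*Proof.* The number $s$ is the positive root of $(1+\beta)s^2-2\beta Ms-(1-\beta)(M^2+v)=0$. Equivalently,

$$
s^2=(\beta s+(1-\beta)M)^2+(1-\beta)^2v.\tag{8}
$$

Since $m_{n-1}$ and $g_n$ are $\mathcal F_n$-measurable, (S2) gives

$$
\|m_n\|_{L^2}^2\le\|\beta m_{n-1}+(1-\beta)g_n\|_{L^2}^2+(1-\beta)^2v.
$$

The claim follows by induction from $m_{-1}=0$, Minkowski's inequality, and (8). ∎

The next identity is the unconstrained form of the decomposition of Alacaoglu et al. (2020).

**Lemma A.2.** *Assume (S2), (A0), (C2), and (C3), and put $u_n:=\theta_n-\theta$. Then $NR_N(\theta)=\mathbb E[I_1+I_2+I_3]$, where*

$$
\begin{aligned}
I_1&:=\tfrac12\|u_1\|^2_{\mathsf P_1^{-1}}+\tfrac12\sum_{n=2}^N\big\langle u_n,(\mathsf P_n^{-1}-\mathsf P_{n-1}^{-1})u_n\big\rangle-\tfrac12\|u_{N+1}\|^2_{\mathsf P_N^{-1}},\\
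I_2&:=(\tfrac12+\kappa)\sum_{n=1}^N\|m_n\|_{\mathsf P_n}^2,\\
I_3&:=\kappa\big(\langle u_{N+1},m_N\rangle-\langle u_1,m_0\rangle\big).
\end{aligned}
$$

*Proof.* From $u_{n+1}=u_n-\mathsf P_nm_n$, we obtain the two expressions

$$
\langle u_n,m_n\rangle=\tfrac12\Big(\|u_n\|^2_{\mathsf P_n^{-1}}-\|u_{n+1}\|^2_{\mathsf P_n^{-1}}+\|m_n\|^2_{\mathsf P_n}\Big)=\langle u_{n+1},m_n\rangle+\|m_n\|_{\mathsf P_n}^2.
$$

The momentum recursion gives $g_n+\xi_n=m_n+\kappa m_n-\kappa m_{n-1}$. Take the inner product with $u_n$, using the first expression for $m_n$ and the second for $\kappa m_n$. Then sum over $n=1,\dots,N$ and use $\mathbb E\langle u_n,\xi_n\rangle=0$. ∎

The lower bounds use a variable-step version of the auxiliary heavy-ball sequence of Ghadimi et al. (2015).

**Lemma A.3.** *Let $\rho\in[0,1)$, and let $(\eta_n)$ be nonincreasing with limit $\eta_\infty>0$. Suppose that $x_{n+1}=x_n-\eta_nm_n$ and $m_n=\rho m_{n-1}+(1-\beta)f_n$. Define*

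$$
a_n:=\sum_{j\ge0}\rho^{j+1}\eta_{n+j},\qquad q_n:=(1-\beta)\sum_{j\ge0}\rho^j\eta_{n+j},\qquad z_n:=x_n-a_nm_{n-1}.
$$

*Then $z_{n+1}=z_n-q_nf_n$. The sequences $(a_n)$ and $(q_n)$ are nonincreasing, and $\lim q_n>0$. If $\rho=\beta$, then $\eta_\infty\le q_n\le\eta_n$ and $a_n\le\kappa\eta_n$.*

*Proof.* We have $z_{n+1}=x_n-(\eta_n+a_{n+1})m_n$. Substitute the recursion for $m_n$, and use $\rho(\eta_n+a_{n+1})=a_n$ and $(1-\beta)(\eta_n+a_{n+1})=q_n$. The other claims follow from the definitions. ∎

The last lemma lets the discriminator act as a memory and a clock.

**Lemma A.4.** *Let $p_n,p_n'\in\mathbb R$, $\sigma_n\in[0,\sigma]$, and $d_n\in\mathbb R^\Theta$ be convergent deterministic sequences. There is a game satisfying Assumption 2.1 in which*

$$
g_n=(p_n\theta_{n,1}+p_n'\theta_{n-1,1})\mathbf e_1+d_n,\qquad \xi_n=\sigma_n\zeta_n\mathbf e_1.
$$

*Here $\theta_{-1}:=\theta_0$, and $\zeta_n$ is the mean of $b$ fresh independent uniform signs. If $(\theta_n)$ is uniformly bounded, then so are the discriminator's iterates and gradients.*

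*Proof.* Let the discriminator run gradient descent with learning rate $1$ on

$$
L_D(\theta,w)=\tfrac12(w_1-\theta_1)^2+\tfrac14w_2^2,
$$

starting from $w_{0,1}=\theta_{0,1}$ and $w_{0,2}=1$. Any other learning rate is obtained by rescaling $L_D$. Then $w_{n,1}=\theta_{n-1,1}$ and $w_{n,2}=2^{-n}$.

Because the four sequences converge, there are continuous functions $p,p',\tilde\sigma,d$ on $\mathbb R$ that take the prescribed values at $2^{-n}$, with $0\le\tilde\sigma\le\sigma$. Give the generator the two equally likely sample losses

$$
\tfrac12p(w_2)\theta_1^2+p'(w_2)w_1\theta_1+\langle d(w_2),\theta\rangle\pm\tilde\sigma(w_2)\theta_1.
$$

Differentiating in $\theta$ proves the claim. ∎

### A.2 Proof of Theorem 3.1(i)

We bound the three terms in Lemma A.2. By (A1), the diagonal entries of $\mathsf P_n^{-1}$ are nondecreasing. Hence (C3) gives $I_1\le\frac12r^2\operatorname{tr}\mathsf P_N^{-1}$, and (A2) gives $\mathbb E I_1\le A$.

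By (A0) and Lemma A.1,

$$
\mathbb EI_2\le F(b)\sum_{n=1}^N\frac1{1-\gamma^{n+1}}\le F(b)\left(N+\frac{\gamma^2}{(1-\gamma)^2}\right).
$$

Finally, $\|u_n\|\le r\sqrt\Theta$ and Lemma A.1 give $\mathbb EI_3\le2\kappa r\sqrt\Theta\,s$. Adding the three estimates proves the bound on $R_N$. The last assertion holds because the lower limit of a sequence is at most the lower limit of its averages. ∎

### A.3 Proof of Theorem 3.1(ii)

We align the gradient with the previous momentum, so that Minkowski's inequality in Lemma A.1 is nearly an equality. A weak restoring force keeps the iterates bounded. Only the first coordinate moves, so we treat $g_n$, $m_n$, and $\xi_n=\sigma\zeta_n$ as scalars.

**Construction.** Since $v>0$, we have $s>M$. For $\chi\in[0,M/s)$, put

$$
\rho:=\beta+(1-\beta)\chi<1,\qquad s_\chi^2:=\frac{(1-\beta)^2v}{1-\rho^2}.
$$

By (8), $s_\chi$ increases to $s$ as $\chi$ increases to $M/s$. Fix $\chi$ such that $(\frac12+\kappa)\eta s_\chi^2>F_0$. Note that $\chi s_\chi<M$.

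Let $\eta_n:=\eta/(1-\gamma^{n+1})$, and take $a_n,q_n$ from Lemma A.3 with this $\rho$. For $0<k\le1/q_0$, prescribe

$$
z_n:=\theta_{n,1}-\theta_{0,1}-a_nm_{n-1},\qquad g_n:=\chi m_{n-1}+kz_n.
$$

We have $g_0=0$ and $m_{n-1}=(\theta_{n-1,1}-\theta_{n,1})/\eta_{n-1}$ for $n\ge1$. Thus Lemma A.4 realizes these gradients in a game. The momentum recursion and Lemma A.3 give

$$
m_n=\rho m_{n-1}+(1-\beta)(kz_n+\xi_n),\qquad z_{n+1}=(1-kq_n)z_n-q_n\xi_n,\qquad z_0=0.\tag{9}
$$

**Verification of the assumptions.** Since $|\xi_n|\le\sigma$, induction in (9) gives $|z_n|\le\sigma/k$ and $|m_n|\le2\sigma/(1-\rho)$. Hence $(\theta_n)$ is uniformly bounded.

Next,

$$
\mathbb Ez_{n+1}^2\le(1-kq_n)\mathbb Ez_n^2+kq_n\cdot\frac{q_0v}k,
$$

so $\|kz_n\|_{L^2}\le\sqrt{kq_0v}$ for all $n$. Unrolling the first recursion in (9) and using the orthogonality of the $\xi_n$, we find

$$
\Big|\,\|m_n\|_{L^2}-s_\chi\sqrt{1-\rho^{2n+2}}\,\Big|\le\frac{\sqrt{kq_0v}}{1-\rho}.
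$$

In particular, $\sup_n\|g_n\|_{L^2}\le\chi s_\chi+O(\sqrt k)$. We may therefore fix $k$ so small that (C2) holds and

$$
(\tfrac12+\kappa)\,\eta\liminf_{n\to\infty}\mathbb Em_n^2>F_0.\tag{10}
$$

**The limit.** Consider $\mathbb Ez_n^2$, $\mathbb E[z_nm_{n-1}]$, and $\mathbb Em_{n-1}^2$ in this order. By (9), they satisfy scalar linear recursions with multipliers $(1-kq_n)^2$, $\rho(1-kq_n)$, and $\rho^2$. Each multiplier converges to a number in $[0,1)$. Each forcing term is affine in the preceding moments, with convergent coefficients. Hence all three moments converge.

Since $\mathbb Eg_n=0$,

$$
\mathbb E\langle\theta_n-\theta,g_n\rangle=\mathbb E[(z_n+a_nm_{n-1})(\chi m_{n-1}+kz_n)].
$$

This converges, and its limit equals $\lim_NR_N(\theta)$. In Lemma A.2, $I_1$ and $I_3$ are bounded uniformly in $N$. The limit is therefore $(\frac12+\kappa)\eta\lim_n\mathbb Em_n^2$, which exceeds $F_0$ by (10). ∎

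### A.4 Proof of Theorem 3.1(iii)

By translation, take $\theta=0$. All $O(\cdot)$ constants in this proof are independent of $r$, $N$, and $\theta_0$. Put

$$
\mu:=\frac M{\sqrt\Theta},\qquad \ell:=\left\lfloor\frac{rH}{\alpha\mu}\right\rfloor,\qquad T:=N+1-\ell,
$$

and suppose that $\ell\ge1$ and $N\ge2\ell$.

For $n<T$, use the construction of Appendix A.3 with $\mathsf H_n=hI$. For $n\ge T$, use $\mathsf H_n=HI$ and no noise. Set $g_n=\mu\mathbf 1$ for $T\le n\le N$ and $g_n=0$ for $n>N$. Lemma A.4 realizes this schedule. Assumption 2.2 and (C2) hold, and $m_n=O(1)$.

For $n\le T$, Appendix A.3 gives $\theta_n-\theta_0=O(1)$. From time $T$ on, apply Lemma A.3 with $\rho=\beta$ and $\eta_n=\alpha/\{(1-\gamma^{n+1})H\}$. Its coefficients satisfy $\sum_n|q_n-\alpha/H|=O(1)$. Hence there is a constant $c_0$ such that, for all $n$ and $i$,

$$
\left|\theta_{n,i}-\theta_{0,i}+\frac{\alpha\mu}H\min\{(n-T)_+,\ell\}\right|\le c_0.
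$$

Choose $\theta_0=(r-c_0)\mathbf 1$ with $r\ge2c_0$. All coordinates then stay in $[-2c_0,r]$, so (C3) holds. Moreover, $\theta_{n,i}\ge r-2c_0$ for $n\le T$, and $\theta_{N+1}=O(1)$.

In Lemma A.2, drop the nonnegative summands of $I_1$ with $n>T$. This gives

$$
I_1\ge\tfrac12(r-2c_0)^2\,\frac{\Theta H(1-\gamma^{T+1})}\alpha-O(1)=A-O(r),
$$

where we used $r^2\gamma^{T+1}\le r^2\gamma^\ell=O(1)$. By (10),

$$
\mathbb EI_2\ge F_0T-O(1)=F_0N-O(r).
$$

Also, $|I_3|=O(r)$. Therefore $NR_N(0)\ge F_0N+A-O(r)$.

For $F_0=0$, use $g_n=\xi_n=0$ for $n<T$ instead. The same argument applies, and no constant depends on $b$. ∎

### A.5 Proof of Theorem 3.2

The upper bound follows from Theorem 3.1(i), and $A'/A\to0$ as $r\to\infty$.

For the lower bound, fix $0\le F_0<\min\{F(b),\epsilon^2\}$. Let $N$ be the largest integer strictly below $(A-cr)/(\epsilon^2-F_0)$. For large $r$, we have $N\ge cr$, so Theorem 3.1(iii) gives $\mathcal R(N,b)>\epsilon^2$. Hence

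$$
\mathcal N(b)\ge\frac{A-cr}{\epsilon^2-F_0}.\tag{11}
$$

Divide by $A$, let $r\to\infty$, and then let $F_0$ increase to $\min\{F(b),\epsilon^2\}$. This proves both limits.

Expanding (2) expresses $F(b)$ as a nonnegative combination of $1$, $1/b$, and $\sqrt{M^2+(1-\beta^2)\sigma^2/b}$. The last function is the Euclidean norm of two nonnegative convex functions, so it is convex. Thus $F$ is decreasing and convex. The same holds for $1/(\epsilon^2-F)$ where $F<\epsilon^2$. ∎

### A.6 Proof of Theorem 3.3

Write $F(b)=f(v)$ with $v=\sigma^2/b$. Then $f(0)=C$ and

$$
f'(v)=\frac\eta2\left(1+\frac{\beta M}{\sqrt{M^2+(1-\beta^2)v}}\right)\in\left[\frac\eta2,\frac{(1+\beta)\eta}2\right].\tag{12}
$$

This proves (4).

With $t=M^2+(1-\beta^2)v$, the function $v\sqrt t=(t^{3/2}-M^2t^{1/2})/(1-\beta^2)$ is convex in $v$. The remaining terms of $vf(v)$ are linear or a positive multiple of $v^2$. Hence $J(v):=v(\epsilon^2-f(v))$ is strictly concave. It satisfies $J(0)=0$, $J'(0)>0$, and $J(v)\to-\infty$.

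Thus $J$ has a unique maximizer $v^\star>0$, characterized by $\epsilon^2=f(v^\star)+v^\star f'(v^\star)$. This is (5) with $b^\star=\sigma^2/v^\star$. By (12),

$$
\eta v^\star\le\epsilon^2-C\le(1+\beta)\eta v^\star,
$$

which is (6).

Define $\phi(b):=\sigma^2/J(\sigma^2/b)$ where the denominator is positive, and $\phi(b):=\infty$ elsewhere. By strict concavity, its minimum over positive integers is finite and is attained only at $\lfloor b^\star\rfloor$ or $\lceil b^\star\rceil$. Theorem 3.2 gives $b\,\mathcal N(b)/A\to\phi(b)$ for each $b$.

Inequality (11) with $F_0=0$ gives $b\,\mathcal N(b)/A\ge b/(2\epsilon^2)$ for all large $r$, uniformly in $b$. The minimizers of $b\,\mathcal N(b)$ therefore lie in a fixed finite set. Pointwise convergence on that set completes the proof. ∎

### A.7 Proof of Proposition 3.4

Identify $\mathbb R^2$ with $\mathbb C$. Choose $\lambda\in\mathbb C$ with $|\lambda|=1$ and $|1-\lambda|=\alpha^G$. Put $a:=(1-\lambda)/\alpha^G$ and $d:=(1-\lambda)/\alpha^D$. With the real inner product, define

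$$
L_G(\theta,w)=\langle aw,\theta\rangle,\qquad L_D(\theta,w)=\tfrac12|w-(1-d)\theta|^2,\qquad \theta_0=w_0=1.
$$

If $\theta_n=w_n=\lambda^n$, then $g_n^G=a\lambda^n$ and $g_n^D=d\lambda^n$. Hence $\theta_{n+1}=w_{n+1}=\lambda^{n+1}$. All iterates lie on the unit circle, where $\|\nabla_\theta L_G\|=|aw|=1$. ∎

### A.8 Proof of Theorem 3.5

Unadorned parameters now belong to the discriminator, and sums run over $0\le n<N$.

**Proof of (i).** Write $m_n=\bar g_n+\bar\xi_n$, where

$$
\bar g_n:=(1-\beta)\sum_{k=0}^n\beta^{n-k}g_k,\qquad \bar\xi_n:=(1-\beta)\sum_{k=0}^n\beta^{n-k}\xi_k.
$$

Orthogonality of the noise gives $\mathbb E\|\bar\xi_n\|^2\le(1-\beta)v$. Lemma A.1 for the generator gives $\|\theta_{n+1}-\theta_n\|_{L^2}\le\nu$. With $g_{-1}:=0$, define

$$
Q:=\sum\mathbb E\|g_n\|_{\mathsf P_n}^2,\qquad \bar Q:=\sum\mathbb E\|\bar g_n\|_{\mathsf P_n}^2,\qquad V:=\sum\mathbb E\langle\mathsf P_ng_n,\bar\xi_n\rangle,
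$$

$$
Z:=\sum\mathbb E\|w_{n+1}-w_n\|^2,\qquad \Gamma:=\sum\mathbb E\|g_n-g_{n-1}\|^2.
$$

Since $\mathsf P_n\preceq\bar\eta I$, Assumption 3.2 gives

$$
Z\le2\bar\eta\bar Q+2\bar\eta^2(1-\beta)vN,\qquad \Gamma\le K^2+L^2Z+N(L^2\nu^2+\tau^2).\tag{13}
$$

Also, $\bar g_n-g_n=-\sum_{k=0}^n\beta^{n-k+1}(g_k-g_{k-1})$. Young's convolution inequality and $L\bar\eta\le1-\beta$ imply

$$
\sum\mathbb E\|\bar g_n-g_n\|_{\mathsf P_n}^2\le\frac{\bar\eta\,\Gamma}{(1-\beta)^2}\le\frac\Gamma{L'}.\tag{14}
$$

Integrate (L2) along the segment from $w_n$ to $w_{n+1}$, and use $\tau t\le Lt^2/2+\tau^2/(2L)$. Then change $\theta_n$ to $\theta_{n+1}$ using (L1). The result is

$$
L_D(\theta_{n+1},w_{n+1})\le L_D(\theta_n,w_n)-\langle g_n,\mathsf P_nm_n\rangle+L\|w_{n+1}-w_n\|^2+\frac{\tau^2}{2L}+K\|\theta_{n+1}-\theta_n\|.
$$

Insert $2\langle g_n,\mathsf P_n\bar g_n\rangle=\|g_n\|_{\mathsf P_n}^2+\|\bar g_n\|_{\mathsf P_n}^2-\|\bar g_n-g_n\|_{\mathsf P_n}^2$, sum, and apply (14):

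$$
\frac{Q+\bar Q}2\le\Delta+NK\nu+\frac{N\tau^2}{2L}+LZ+\frac\Gamma{2L'}+|V|.
$$

By (13) and $L\bar\eta\le(1-\beta)/8$,

$$
LZ+\frac\Gamma{L'}\le\frac{2LZ}{1-\beta}+\frac{K^2+N(L^2\nu^2+\tau^2)}{L'},\qquad \frac{2LZ}{1-\beta}\le\frac{\bar Q}2+4L\bar\eta^2vN.
$$

Combining these inequalities cancels $\bar Q$ and leaves

$$
\frac Q2\le\Delta+\frac{K^2}{L'}+N\left(K\nu+\frac{L^2\nu^2+2\tau^2}{L'}+4L\bar\eta^2v\right)+|V|-\frac\Gamma{2L'}.\tag{15}
$$

The left-hand side of (7) is at most $Q/(\alpha N)$, so it remains to bound $V$.

*Without (A1).* Young's inequality gives $|V|\le Q/4+\bar\eta(1-\beta)vN$. Substitute this into (15) and use $16L\bar\eta\le2(1-\beta)$. We obtain (7) with $\omega=6(1-\beta)$.

*With (A1).* Put $y_n:=\mathsf P_ng_n$ and $t_n:=\mathbb E\langle y_n,\bar\xi_n\rangle$, with $y_{-1}=0$ and $t_{-1}=0$. Since $y_{n-1}$ is $\mathcal F_n$-measurable,

$$
t_n=\beta t_{n-1}+\mathbb E\langle y_n-y_{n-1},\bar\xi_n\rangle.
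$$

Each diagonal entry of $\mathsf P_n$ is nonincreasing and lies in $(0,\bar\eta]$. Hence $\sum_{n\ge1}\|\mathsf P_n-\mathsf P_{n-1}\|^2\le W\bar\eta^2$, and so

$$
\sum\mathbb E\|y_n-y_{n-1}\|^2\le2\bar\eta^2(\Gamma+WK^2).
$$

Consequently,

$$
|V|\le\frac1{1-\beta}\sum\mathbb E\left[\frac{\|y_n-y_{n-1}\|^2}{4L\bar\eta^2}+L\bar\eta^2\|\bar\xi_n\|^2\right]\le\frac{\Gamma+WK^2}{2L'}+L\bar\eta^2vN.
$$

Substitution into (15) gives (7) with $\omega=10L\bar\eta$.

**Proof of (ii).** The first claim follows from $\|g_n\|^2\le H\|g_n\|_{\mathsf H_n^{-1}}^2$. For the second, use $\|g_n\|^2\le K\sum_j|g_{n,j}|$ and write $|g_{n,j}|=h_{n,j}^{1/2}\cdot h_{n,j}^{-1/2}|g_{n,j}|$. Then apply the Cauchy–Schwarz inequality jointly in $n$, $j$, and the expectation.

**Proof of (iii).** By (C3), the iterates lie in a fixed compact box, on which (L1) holds. Fix $\tau\in(0,(1-\beta)/8]$. By uniform continuity, there is $\delta>0$ such that $\nabla_wL_D$ changes by at most $\tau$ over distances at most $\delta$. Hence (L2) holds for every $L\ge2K/\delta$.

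For small $\alpha^D$, we may therefore take $L=\tau/\bar\eta$. With $t:=\alpha^G/\alpha^D$, the second form of (7) gives

$$
\limsup_{N\to\infty}U=O(t+\tau t^2+\tau),
$$

with a constant independent of $\tau$ and the learning rates. Let $\alpha^D,t\to0$, then let $\tau\to0$, and apply (ii). ∎

### A.9 Proof of Theorem 3.6

Take $\alpha_0\le1$ small enough that Theorem 3.5 applies. We decrease it finitely many times below. Since $\nu\lesssim\alpha^G$ and $S_N\le K^2$, that theorem gives the upper bound in (i).

The lower bounds use two games with one active coordinate per player and $\mathsf H_n\equiv I$. Let $x_n$ and $z_n$ be the auxiliary sequences of Lemma A.3 for $\theta_n$ and $w_n$, with $\rho$ equal to the respective momentum parameter. For each player, $\alpha\le q_n\le\bar\eta$ and $a_n\lesssim\alpha$. We may assume $a_0,\bar\eta\le1/100$.

**Step 1: a relaxation oscillator.** Let $\psi$ be the odd function given on $[0,\infty)$ by

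$$
\psi(w)=\begin{cases}0,&0\le w\le2,\\ 8-4w,&2\le w\le3,\\ -4,&3\le w\le5,\\ 4w-24,&w\ge5.\end{cases}
$$

Consider the noiseless game

$$
L_D(\theta,w)=\int_0^w\psi(t)\,dt-\theta w,\qquad L_G=-\lambda L_D,\qquad \lambda:=\min\left\{1,\frac{(1-\gamma^G)\alpha^D}{250\,\alpha^G}\right\},
$$

started from $(\theta_0,w_0)=(-3,1)$. Its gradients are $g_n^G=\lambda w_n$ and $g_n^D=\psi(w_n)-\theta_n$.

We first analyze the recursion with gradients $\lambda[w_n]$ and $[g_n^D]$, where $[\cdot]$ denotes truncation to $[-25,25]$. We will then check that truncation never occurs. Lemma A.3 gives

$$
x_{n+1}=x_n-\lambda q_n^G[w_n],\qquad z_{n+1}=z_n-q_n^D[g_n^D].
$$

Each of $|x_n-\theta_n|$, $|z_n-w_n|$, $|x_{n+1}-x_n|$, and $|z_{n+1}-z_n|$ is at most $1/4$. By the choice of $\lambda$,

$$
|g_n^D|\ge1\quad\Longrightarrow\quad|z_{n+1}-z_n|\ge\alpha^D\ge10\,|x_{n+1}-x_n|.\tag{16}
$$

Let $E:=[-8,-3]\times[3/4,1]$, which contains $(x_0,z_0)$. We show that a trajectory in $E$ reaches $-E$ in two stages.

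*The first stage lasts until $z_n<-4$.* If $z_n\in[-4,1]$ and $x_n\le-2$, then $\psi(w_n)\ge0$ and $g_n^D\ge7/4$, so $z_n$ decreases. Its total decrease in this stage is at most $5.25$. By (16) and induction, $x_n$ moves by at most $0.525$ and stays in $[-8.6,-2]$.

Each step lowers $z_n$ by an amount between $\alpha^D$ and $25\bar\eta^D$, and the total decrease is at least $4.75$. The stage therefore has $\asymp1/\alpha^D$ steps, all with $|g_n^D|\ge1$.

*The second stage lasts until $z_n\ge-1$.* During it, $w_n\le-3/4$, so $x_n$ increases by at least $\frac34\lambda\alpha^G$ per step. In particular, $\theta_n\ge-9$. We use three observations.

1. If $z_n\le-9$, then $\psi(w_n)\le-11$ and $g_n^D<0$. Hence $z_n\ge-9.25$ throughout the stage.
2. If $x_n\le3$ and $z_n\in[-4,-3.75]$, then $\psi(w_n)=4$ and $g_n^D>0$. Hence $z_n\le-3.75$ until $x_n$ exceeds $3$.
3. If $x_n\ge6$, then $g_n^D\le4-5.75<-1$. From then on, $z_n$ increases until the stage ends, by at most $8.5$ in total. By (16), $x_n\le6.25+0.85<8$.

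The stage thus ends in $-E$ after $\lesssim1/(\lambda\alpha^G)+1/\alpha^D\lesssim1/(\lambda\alpha^G)$ steps.

The recursion is odd, so the argument repeats forever with alternating signs. Throughout, $|\theta_n|\le9$ and $|w_n|\le10$. On this box, $|\psi(w)-\theta|\le25$, so truncation never occurs. Assumption 3.2 holds there with $K=25$, $L=5$, $\Delta=680$, and $\tau=0$. Hence the instance belongs to $\mathcal G$.

Every passage between $E$ and $-E$ has $\lesssim1/(\lambda\alpha^G)$ steps and begins with $\gtrsim1/\alpha^D$ steps on which $|g_n^D|\ge1$. The first passage starts at $n=0$. Therefore, for every $N\ge1$,

$$
S_N\gtrsim\min\left\{1,\frac1{\alpha^DN}\right\}
\qquad\text{and}\qquad
S_N\gtrsim\frac{\lambda\alpha^G}{\alpha^D}\asymp\min\left\{1,\frac{\alpha^G}{\alpha^D}\right\}.\tag{17}
$$

**Step 2: a quadratic game.** Take $L_D=-L_G=(w^2-\theta^2)/2$ and $(\theta_0,w_0)=(1,0)$. The generator is noiseless. The discriminator has the two equally likely sample losses $L_D\pm\sigma w$. With the discriminator's parameters,

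$$
z_{n+1}=(1-q_n)z_n-q_n\{\xi_n+(w_n-z_n)\}.\tag{18}
$$

Suppose that $|z_k|\le2$ and $|w_k|\le3$ for $k\le n$. Then $|m_k|\le4$ for $k\le n$, so $|w_k-z_k|\le4a_0\le1$ for $k\le n+1$. Equation (18) gives $|z_{n+1}|\le2$, and hence $|w_{n+1}|\le3$. The same induction gives $|\theta_n|\le3$. Thus the instance belongs to $\mathcal G$.

Since $|\theta_{n+1}-\theta_n|\le3\bar\eta^G$, we have $\theta_n\ge1/2$ for $n\le1/(6\bar\eta^G)$. Therefore

$$
R_N^G(0)=\frac1N\sum_{n=1}^N\theta_n^2\gtrsim\min\left\{1,\frac1{\alpha^GN}\right\}.\tag{19}
$$

For the discriminator, define $z^\circ_0=0$ and $z_{n+1}^\circ=(1-q_n)z_n^\circ-q_n\xi_n$. Then $\|z_n^\circ\|_{L^2}\le\sqrt v$. Put $B:=\sup_n\|w_n\|_{L^2}<\infty$.

We have $\|w_n-z_n\|_{L^2}\le a_0(B+\sqrt v)$. By (18) and induction, the same bound holds for $\|z_n-z_n^\circ\|_{L^2}$. It follows that $B\le\sqrt v+2a_0(B+\sqrt v)$, so $B\le3\sqrt v$ and

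$$
\|w_n-z_n^\circ\|_{L^2}\le8a_0\sqrt v\lesssim\alpha^D\sqrt v.
$$

On the other hand, for $n\ge1/\alpha^D$,

$$
\mathbb E(z_n^\circ)^2\ge(\alpha^D)^2v\sum_{j=0}^{n-1}(1-\bar\eta^D)^{2j}\ge\frac{(\alpha^D)^2v}{4\bar\eta^D}\gtrsim\alpha^Dv.
$$

For small $\alpha_0$, the last two estimates give $\mathbb Ew_n^2\gtrsim\alpha^Dv$ for these $n$. Hence $S_N\gtrsim\alpha^D\sigma^2/b$ when $N\ge4/\alpha^D$. When $N<4/\alpha^D$, (17) already gives $\sup_{\mathcal G}S_N\gtrsim1$. Together with (17), this proves (i).

**Step 3: proof of (ii).** Suppose that the guarantee holds with $\epsilon\le\epsilon_0$, where $\epsilon_0$ is small. Part (i) and (19) force

$$
\alpha^D\lesssim\left(1+\frac{\sigma^2}{b\epsilon^2}\right)^{-1},\qquad \alpha^G\lesssim\epsilon^2\alpha^D,\qquad N\gtrsim\frac1{\alpha^G\epsilon^2}.
$$

These inequalities give the lower bound on $N^\star(b)$.

Conversely, for a small constant $c\in(0,\alpha_0]$, choose

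$$
\alpha^D=c\left(1+\frac{\sigma^2}{b\epsilon^2}\right)^{-1},\qquad \alpha^G=c\epsilon^2\alpha^D,\qquad N=\left\lceil\frac1{c\,\alpha^G\epsilon^2}\right\rceil.
$$

Part (i) gives $S_N\lesssim c\epsilon^2$. Theorem 3.1(i) gives $R_N^G(0)\lesssim\alpha^G+1/(\alpha^GN)\lesssim c\epsilon^2$.

For the discriminator, convexity of $\|\cdot\|^2$ gives

$$
\sum_{n=0}^N\mathbb E\|m_n\|^2\le\sum_{n=0}^N\mathbb E\|g_n+\xi_n\|^2\le NS_N+K^2+(N+1)v.
$$

Use this estimate for $I_2$ in Lemma A.2, and bound $I_1$ and $I_3$ as in Appendix A.2. We obtain

$$
R_N^D(0)\lesssim\frac1{\alpha^DN}+\alpha^D(S_N+v)\lesssim c\epsilon^2.
$$

The implied constants do not depend on $c$, so a sufficiently small $c$ makes all three quantities at most $\epsilon^2$. ∎
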